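# Strict Deterministic Grammars with a Fixed Number of Productions are PAC-Learnable from Random Positive Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Shinohara showed that a bound on the number of rules, with no bound on their lengths, makes a rich class of grammars inferable in the limit from positive data. We prove a polynomial-time counterpart for strict deterministic context-free grammars, which generate every deterministic context-free language once an endmarker is added. Fix the alphabet and a number n. From independent random sentences of a stochastic strict deterministic grammar with at most n productions, our algorithm finds, with high probability, a grammar of the same kind within total variation distance ε. Its expected running time is polynomial in 1/ε and in a given bound on the lengths of the productions and on the expected lengths of the words derived from the nonterminals. The degree of the polynomial depends on n and the alphabet. Productions may be recursive and may contain any number of nonterminals. We use no queries, no structural information, no distinguishability assumption and no lower bound on the probabilities.

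## 1. Introduction

A learner from positive data sees sentences of an unknown language and nothing else. Gold [6] proved that even the regular languages cannot be identified in this way. Shinohara [16, 17] found a simple remedy: for each n, the languages of length-bounded elementary formal systems with at most n axioms are inferable from positive data. Context-free grammars with at most n nonempty productions are a special case. The content of his theorem is that the productions may be arbitrarily long.

That theorem concerns convergence in the limit and gives no bound on time. It is natural to ask whether few productions also make inference efficient. For random sentences the difficulty is computational: there are exponentially many grammars with n productions of length m, and the sentences do not show where the part derived from one nonterminal ends and the next begins.

The efficient methods known to us need further hypotheses. Miyano, Shinohara and Shinohara [11] bound the number of variable occurrences in an axiom as well as the number of axioms. Ron, Singer and Tishby [14] and Clark and Thollard [4] learn probabilistic deterministic finite automata whose states are distinguished by the probabilities of individual strings. For context-free grammars, there are methods for very simple grammars [21], substitutable languages and their typed variants [2, 10], NTS grammars with suitable distributional parameters [1], and grammars with anchor words [3]. Other methods use queries on derivation trees [5]. On the negative side, Kearns et al. [8] showed that learning probabilistic deterministic finite automata of unrestricted size is as hard as learning parity with noise.

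Here is an example with seven productions:

S → α,  A → 0 | 10 | 11,  B → 1 | 00 | 01.

The word α ∈ {A, B}^m is unknown, and the three alternatives of A and of B have probabilities 1/2, 1/4, 1/4. Whatever α is, the first m letters of a sentence are fair coin flips, and every sentence has probability at most 2^(−m). Thus the guarantees of [4, 14] are exponential here. However, if α begins with A, the sentences beginning with 0 are on average one letter shorter than the others. If α begins with B, they are one letter longer. The covariance between the next letter and the remaining length reveals the grammar.

In this paper we turn this observation into an algorithm for all strict deterministic grammars with at most n productions (Theorem 12). The result is approximate learning of the distribution in the sense of [8], and it assumes that the data are drawn from the target grammar. As n grows, these classes exhaust the endmarked deterministic context-free languages, as Shinohara's classes exhaust the context-sensitive ones. To our knowledge, polynomial-time learnability was not known even for simple deterministic grammars with a fixed number of nonterminals.

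First we guess a small amount of information, after which each unknown right-hand side is a path in a graph of polynomial size. Next we run all remaining grammars together on a sentence for as long as their forecasts agree. Agreement about the expected remaining length forces them to place their boundaries consistently. Finally we show that frequent disagreement always allows one wrong edge to be refuted from the data.

Several ingredients have precedents. Korenjak and Hopcroft [9] used lengths of shortest words to align simple grammars, where we use expected lengths. Predicting only where all hypotheses agree is the principle of reliable learning [12]. We round on a shifted grid to keep errors from accumulating, following Saks and Zhou [15]. The product of residuals in Section 5 is a standard device in statistics [13].

## 2. Preliminaries

We fix an alphabet Σ with σ letters. The empty word is Λ.

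### 2.1 Strict deterministic grammars

A *grammar* is a context-free grammar over Σ with start symbol S and no empty right-hand side. *Symbols* are terminals and nonterminals. The set of words derived from a string α of symbols is L(α).

DEFINITION [7] A grammar is *strict deterministic* if its symbols can be partitioned into blocks, one of which is Σ, with the following property. Whenever A → αβ and A′ → αβ′ are productions with A and A′ in one block, either

- β and β′ are nonempty and their first symbols are in one block, or
- β = β′ = Λ and A = A′.

THEOREM 1 [7] A language L ⊆ Σ⁺ has a strict deterministic grammar if and only if it is prefix-free and deterministic context-free.

We need the following form of a basic property from [7].

LEMMA 2 Let 𝒵 be a set of nonterminals of a strict deterministic grammar, each alone in its block. Consider derivation trees whose leaves are in Σ ∪ 𝒵 and whose inner nodes are not in 𝒵. Two distinct such trees with roots in one block have yields xay and xby′, where a and b are distinct terminals.

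*Proof* We use induction on the size of the trees. If one root is a leaf, so is the other, and they are distinct terminals. Otherwise, take the longest common initial sequence of immediate subtrees. If it exhausted the children of either root, the definition would make the trees equal. Hence the next two subtrees exist, are distinct, and have roots in one block. Apply the induction hypothesis to them. □

Taking 𝒵 = ∅, we see that the grammar is unambiguous and that every L(α) is prefix-free. Suppose also that every nonterminal derives a word. Then there is no left recursion, since it would give two trees with one yield a prefix of the other. Consequently, if there are at most k nonterminals,

(1) a leftmost derivation produces its first t letters within kt steps.

### 2.2 Inference from random positive data

A *stochastic grammar* assigns positive probabilities to the productions, summing to 1 for each nonterminal. We write μ_α for the distribution of the word derived from α, and ℓ(α) for its expected length. The distribution of the grammar is μ = μ_S. Total variation distance is denoted by dist.

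DEFINITION A stochastic grammar is *m-bounded* if all right-hand sides have length at most m and, for every nonterminal A, the derivation from A terminates with probability 1 and ℓ(A) ≤ m.

The learner receives n, m, ε, δ and independent sentences drawn from μ. With probability at least 1 − δ, it must output a stochastic grammar H with dist(μ, μ_H) ≤ ε. Then a random sentence of either grammar belongs to the language of the other with probability at least 1 − ε. We may assume m ≥ n, and that ε < 1 is rational.

LEMMA 3 Let a stochastic strict deterministic grammar be m-bounded with at most n productions, and let D ≥ 4n²m² be an integer. Its probabilities can be replaced by positive multiples of 1/D so that derivations terminate with probability 1, every ℓ(A) is at most 2m, and μ moves by at most n²m/D.

*Proof* For each nonterminal, round up all its probabilities except a largest one, and lower that one accordingly. The choice of a production changes by at most n/D in total variation. By (1), the expected number s(A) of steps in the original derivation from A is at most nm. Coupling the two derivations gives the bound on the distance.

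Give A the weight ℓ(A) + s(A)/n ≤ 2m, computed in the original grammar, and give each terminal weight 1. An original step lowers the total weight by 1/n in expectation. Rounding changes this expectation by at most (n/D)·2m² ≤ 1/(2n). So the new derivation terminates with probability 1, and its expected length is at most the initial weight. □

The next lemma is the minimum distance method of Yatracos [20].

LEMMA 4 Suppose we are given J stochastic strict deterministic M-bounded grammars with rational probabilities, one of them within distance d of μ. From O(ε⁻² log(2J/δ)) sentences we can select, with probability at least 1 − δ, one within distance 3d + 7ε. The expected time is polynomial in the size of the list, M, ℓ(S), 1/ε and log(1/δ).

*Proof* Let A_ij = {w : |w| ≤ M/ε and μ_i(w) > μ_j(w)}. Membership in A_ij is decided by parsing. By sampling, estimate within ε the probabilities of all these sets under μ and under each μ_i. Let Δ_i be the largest discrepancy between the estimates for μ_i and for μ, and select i minimizing it. If dist(μ_j, μ) ≤ d, then Δ_i ≤ Δ_j ≤ d + 2ε. Hence

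dist(μ_i, μ_j) ≤ μ_i(A_ij) − μ_j(A_ij) + ε ≤ Δ_i + Δ_j + 3ε ≤ 2d + 7ε. □

## 3. Frames and forecasts

Put k = 3n and M = 2m². Until the proof of Theorem 12, we assume that the probabilities of the target have been rounded as in Lemma 3.

### 3.1 Frames

The right-hand sides belonging to one block are distinct and form a prefix-free set. Arrange them in a trie, and call a vertex *branching* if it has at least two children. Consider each maximal nonempty path all of whose arcs leave nonbranching vertices. Replace it by a new nonterminal Z, alone in its block, with the single production Z → α_Z, where α_Z is the label of the path.

We call the new nonterminals *sequence nonterminals* and the old ones *choice nonterminals*. The shortened productions, with their probabilities, form the *skeleton*. A trie with b leaves has at most b − 1 branching vertices and at most 2b − 1 such paths. Thus there are at most 2n sequence nonterminals, and right-hand sides in the skeleton have length at most 2n.

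We denote the resulting grammar by G. It is M-bounded, has at most k nonterminals, and has the same distribution as before. It is strict deterministic, and remains so if the α_Z are replaced by other nonempty strings of terminals and choice nonterminals. Substituting these strings back into the skeleton gives a strict deterministic grammar with at most n productions.

DEFINITION The *frame* of G consists of

- the skeleton;
- for each Z, the Parikh vector ψ_Z of α_Z, which counts the occurrences of each symbol;
- for each Z and each symbol X in α_Z, the Parikh vector f(Z, X) of the part of α_Z before the first X.

There are O(Dⁿ(m+1)^{2n(n+σ)(n+σ+1)}) possible frames, with a constant depending on n and σ.

DEFINITION The *graph of Z* has as nodes the integer vectors v with 0 ≤ v ≤ ψ_Z. Its source is 0 and its sink is ψ_Z. It has an edge (v, X), labelled X, from v to v + 1_X whenever both are nodes and either v_X > 0 or v = f(Z, X).

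We identify a path with its label. The algorithm will delete edges. Initially, and after each deletion, we also remove every edge lying on no path from source to sink. Together the graphs have at most

E = 2n(n+σ)(m+1)^{n+σ}

edges. If X occurs in α_Z, every path from source to sink uses the edge (f(Z, X), X) for its first X. In particular all these paths begin with the same edge.

DEFINITION A *candidate* is a grammar obtained from the skeleton by choosing, for each Z, a path from source to sink in the current graph of Z.

Termination and expected lengths do not depend on the order of the symbols in a right-hand side. So ℓ is the same function for all candidates, and it is found by solving linear equations. We consider only frames that have candidates, and whose candidates are strict deterministic and M-bounded, with each Z alone in its block. This is easily checked, and the frame of G qualifies. We add a superscript H when the candidate matters.

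### 3.2 Forecasts

Fix a candidate and a string α of at most M symbols. We say that α is *open at u* if u is a proper prefix of a word in L(α). Draw w from μ_α conditioned on having the prefix u. Let a be the letter after u, and let R = |w| − |u|. Define

φ_α(u) = E[R],  q_b = Pr[a = b],  c_b = Cov(1[a = b], R)  (b ∈ Σ).

For u ∈ L(α), put φ_α(u) = 0.

DEFINITION The *forecast* F_α(u) is the vector (q_b, c_b)_{b∈Σ} in ℝ^{2σ}.

Let T be a positive integer, and put Φ = 3kM²T.

LEMMA 5

(a) If q_b > 0, then φ_α(ub) = φ_α(u) − 1 + c_b/q_b.

(b) If |u| ≤ T, then φ_α(u) ≤ Φ − 1. If |u| < T and q_b > 0, then |c_b/q_b| ≤ Φ.

(c) The length of a random sentence has variance at most kM⁵.

*Proof* Part (a) follows from E[R | a = b] = 1 + φ_α(ub).

For (b), stop the leftmost derivation when it has produced |u| letters. By (1), at most M + kM|u| symbols remain, each of expected length at most M. The second assertion now follows from (a).

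For (c), the value of ℓ on the current sentential form is a martingale ending at |w|. Its increments have absolute value at most M², and the expected number of steps is at most kM. □

Forecasts do not depend on an independent continuation. Indeed, suppose u₁ ∈ L(β₁) and X is open at u₂. Since the languages are prefix-free, the word u₁u₂ determines where the part derived from β₁ ends. Therefore

(2) F_{β₁Xβ₂}(u₁u₂) = F_X(u₂)  and  φ_{β₁Xβ₂}(u₁u₂) = φ_X(u₂) + ℓ(β₂).

Call the terminals and the sequence nonterminals *tokens*. A word is derived from a choice nonterminal A by first deriving a token string with the skeleton and then expanding its sequence nonterminals independently.

LEMMA 6 Let u be a prefix of a word in L(A), where A is a choice nonterminal. Then u determines a token string x and a factorization u = u₁u₂, with u₁ derived from x, such that one of the following holds.

(i) The string x is a complete token string of A, and u₂ = Λ.

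(ii) The token after x is necessarily a terminal, u₂ = Λ, and F_A(u) depends only on the frame, A and x.

(iii) The token after x is necessarily one fixed Z, which is open at u₂. Given u, the unread part consists of the rest of a μ_Z-word conditioned on u₂, followed by an independent word whose expected length h(A, x) depends only on the frame, A and x. In particular F_A(u) = F_Z(u₂).

The case that applies to x, the forecast in (ii), and the number h(A, x) are computable in time polynomial in |x|, log M and log D.

*Proof* By Lemma 2, two distinct token strings of A first differ at terminals. So each prefix x of a token string is complete, or is necessarily followed by a terminal, or is necessarily followed by one fixed Z. Each L(Z) is prefix-free, so reading u from left to right determines x and the factorization. Given x, the later tokens are independent of the expansions of the earlier ones. This proves the three assertions.

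All quantities follow from prefix probabilities of token strings and from the expected value of ℓ on the tokens after a prefix. The usual dynamic program for prefix probabilities [18] computes both, by summing over leftmost derivations stopped when the prefix has been produced. By (1), the rational numbers involved have polynomial length. □

## 4. Running all candidates together

Fix numbers 0 < τ ≤ ρ < 1/2 such that

ζ := 2TΦτ/ρ ≤ 1/4,

and an *offset* ξ. The *grid points* are the numbers ξ + iτ with i an integer. A *cell* is a product of 2σ intervals of the form [ξ + iτ, ξ + (i+1)τ).

### 4.1 Monitors

For each symbol we define a procedure, its *monitor*, which reads letters from left to right. Finite inputs are padded arbitrarily. Time t is the moment after t letters have been read.

A monitor is *alive* at time 0. When alive, it *finishes*, *fails*, or *announces* a cell and reads the next letter b. In the last case, it is alive at the next time if the lower end of the announced q_b-interval is at least ρ. Otherwise it *rejects* b. A monitor that would announce at time T fails instead.

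DEFINITION The monitors are as follows.

1. The monitor of a terminal a announces the cell containing F_a(Λ). If alive at time 1, it finishes.

2. The monitor of a choice nonterminal A maintains a token string x, initially empty, and follows Lemma 6. In case (i) it finishes. In case (ii) it announces the cell containing the forecast, and appends the letter read to x. In case (iii) it starts a copy of the monitor of Z and repeats its announcements. It fails if the copy fails, and appends Z to x when the copy finishes.

3. The monitor of a sequence nonterminal Z *reaches* the source at time 0. On reaching a node v, it starts a copy of the monitor of X for each edge (v, X). The edge is *running* until that copy finishes, at which time v + 1_X is reached. After these updates, the monitor fails if a copy fails. Otherwise it finishes if the sink is reached. Otherwise, if all running copies announce the same cell, it announces that cell. If they do not, it has a *conflict* and fails.

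Copies announce the same cell as their parent, so they reject a letter only when the parent does. The recursion is well founded: a copy started at time 0 belongs to a left corner of the parent's symbol, in every candidate, and there is no left recursion. Copies with the same symbol and starting time behave identically. Hence a monitor can be simulated in time polynomial in E, T and the lengths of the rational parameters.

Suppose the monitor of Z is alive after reading u = b₁…b_t. Let q̂_i and ĉ_i be the lower ends of the q_{b_i}- and c_{b_i}-intervals announced just before b_i. Put

φ̂(u) = ℓ(Z) + Σ_{i≤t} (ĉ_i/q̂_i − 1).

LEMMA 7 Fix any candidate. Suppose the monitor of X is alive after reading u.

(a) If it announces a cell, then X is open at u and the cell contains F_X(u).

(b) If it finishes, then u ∈ L(X).

If X is a sequence nonterminal, the following also hold.

(c) For every path ω from source to sink, u is a prefix of a word in L(ω), and |φ̂(u) − φ_ω(u)| ≤ ζ.

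(d) If a node v is reached at this time, then u ∈ L(β) for every path β from the source to v.

*Proof* We use induction on |u| and, for equal lengths, on the left-corner relation. Thus the lemma holds for the copies that the monitor starts. For terminals there is nothing to prove, and for choice nonterminals we apply Lemma 6. Let X be a sequence nonterminal.

Fix ω, and follow the copies along its edges. Each of them, on finishing, has read a word of its language and causes the next to be started. At any time at which the monitor announces, the last of these copies has not finished. So one of them is running and announces the same cell. By induction and (2), ω is open at the word read so far, and its forecast lies in the cell. Taking the candidate's own path for ω proves (a).

Every letter b of u was read without rejection. Its probability q_b according to ω was therefore at least ρ, and u is a prefix of a word in L(ω). At each step, by Lemma 5(b),

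|ĉ/q̂ − c_b/q_b| ≤ (|ĉ − c_b| + |c_b/q_b|·|q̂ − q_b|)/q̂ ≤ 2Φτ/ρ.

Both φ̂ and φ_ω start at ℓ(X). Summing the errors with Lemma 5(a) proves (c).

For (d), the node v was reached along some path β′ of finished copies, so u ∈ L(β′). Let ω′ be a path from v to the sink. Suppose u ∉ L(β). By (c), either β is open at u, or some proper prefix u′ of u belongs to L(β). In the second case β′ is open at u′. In both cases there is a prefix of u at which one of φ_{βω′} and φ_{β′ω′} equals ℓ(ω′), while the other is at least ℓ(ω′) + 1. This contradicts (c), since 2ζ < 1.

Finally, (b) is (d) for the sink. □

By (d) and prefix-freeness, each node is reached at most once. Together with (2), part (d) also gives:

(3) if an edge of a path ω from source to sink is running and its copy announces a cell, then ω is open at the word u read so far, and the cell contains F_ω(u).

In particular, no edge is running when the monitor finishes. It follows that whenever a monitor announces a cell, every unfinished copy below it, at any depth, announces that cell too.

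### 4.2 Conflicts

From now on assume that G is a candidate. Distributions and forecasts without a superscript are those of G.

A copy may be started at a position where its symbol does not occur in the true derivation. The next lemma shows that such a copy still sees nearly the right distribution.

LEMMA 8 Let W be a prefix-free set of words after each of which the monitor of X is alive, and fix a time s. Run the monitor of S on a random sentence. Consider the event that a copy for X is started at time s, at any depth, and reads a word u ∈ W, with the monitor of S alive at time s + |u|. Its probability is at most 2μ_X(WΣ*).

*Proof* Condition on the first s letters. For each letter of u, the copy and the monitor of S announce the same cell. By Lemma 7(a), the conditional probabilities of that letter under μ and under μ_X lie in one interval of length τ with lower end at least ρ. Their ratio is at most 1 + τ/ρ. Since (1 + τ/ρ)^T ≤ 2, the claim follows by summing over W. □

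DEFINITION The monitor of X *hands over to* a nonterminal Y in either of these situations:

- X is a choice nonterminal, and its monitor directly starts a copy for Y for the first time;
- X is a sequence nonterminal, Y occurs in α_X, and its monitor reaches f(X, Y).

Let g(X, Y) be the probability of this event on a μ_X-word. For a sequence nonterminal Z, let γ(Z) be the probability that the monitor of Z itself has a conflict on a μ_Z-word. Conflicts inside its copies are not counted in γ(Z).

A monitor never directly starts a copy for Y before handing over to Y. This is the reason for including first occurrences in the frame.

Now put

T = ⌈M/ε⌉,  ρ = ε/(2σT),  θ = ε/(4k²T).

Call Y *accessible* if there is a sequence S = X₀, …, X_j = Y with g(X_i, X_{i+1}) ≥ θ for every i < j.

LEMMA 9 Suppose ζ ≤ ε, and γ(Z) ≤ θ for every accessible sequence nonterminal Z. Then dist(μ, μ^H) ≤ 4ε for every candidate H.

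*Proof* Run the monitor of S on a random sentence w. The probability that |w| ≥ T is at most ε. At each time, a letter that would be rejected has probability at most ρ + τ ≤ 2ρ. So rejection has probability at most 2σρT = ε.

Outside these events, the monitor either finishes at the end of w, or fails because some copy for a sequence nonterminal Z has a conflict.

Apply Lemma 8 to the set of words at which the monitor of Z has a conflict. Summing over starting times and accessible Z, such conflicts have probability at most 2kTθ.

If Z is inaccessible, then in the chain of copies leading to it, some copy for an accessible X directly starts a copy for an inaccessible Y. It has therefore handed over to Y, and g(X, Y) < θ. Apply Lemma 8 to the set of words at which this handover occurs. Summing over X, Y and starting times gives at most 2k²Tθ.

The two bounds add up to at most ε. Hence the monitor finishes with probability at least 1 − 3ε. For each w on which it finishes, Lemma 7 for G and for H gives

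μ^H(w) ≥ (1 − τ/ρ)^T μ(w) ≥ (1 − ε)μ(w).

The bound on the distance follows. □

## 5. Inference from random positive data

It remains to turn frequent conflicts into refutations of edges. We complete the choice of parameters:

Q = 4σTE²,  K = ⌈4σkT/θ⌉,  ζ = θ^{k+1}/(16KQ),

τ = ρζ/(2TΦ),  η = τ/(2K),  λ = θ^{k+1}η/(2Q).

These satisfy the earlier requirements, and τζ = λ/4. All of them and their reciprocals are bounded by (m/ε)^{O(n+σ)}, up to factors depending on n and σ. None depends on D.

We allow the K offsets 0, 2η, …, 2(K−1)η. Call u *critical for Z* if |u| < T, Z is open at u, and some coordinate of F_Z(u) is at distance less than η from a grid point. A given real number is that close to the grid for at most one offset. By averaging, some offset satisfies

(4) Σ_Z Pr[a μ_Z-word has a prefix critical for Z] ≤ 2σkT/K ≤ θ/2.

We call such an offset *good*. This property depends on G, but not on the current graphs.

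DEFINITION A *route* is a sequence S = X₀, …, X_j = Z of distinct nonterminals ending in a sequence nonterminal. To *follow* it on a sentence, run the monitor of X₀ until it hands over to X₁. Then abandon it and run the monitor of X₁ from that position, and so on. The route *succeeds* if all j handovers occur.

LEMMA 10 Suppose G is a candidate. On a random sentence, the route succeeds with probability ∏_{i<j} g(X_i, X_{i+1}). Given success and the letters read, the unread part has the form yz, where y has distribution μ_Z and z is independent of y. The expected length h of z is computable from the frame and the letters read, and h ≤ kΦ.

*Proof* Consider one handover from X to Y on a μ_X-word. By Lemma 7(a), the monitor does not read beyond that word.

If X is a choice nonterminal, Lemma 6(iii) shows that the rest of the word is a fresh μ_Y-word followed by an independent word of expected length h(X, x).

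If X is a sequence nonterminal, Lemma 7(d) shows that the letters read are exactly the word derived from the part of α_X before its first Y. The same conclusion follows, with expected length ℓ(X) − ℓ(f(X, Y)) − ℓ(Y). Here ℓ is extended linearly to Parikh vectors.

In both cases the expected length is at most Φ. Apply this successively along the route, and add the expected lengths. □

DEFINITION A *test* consists of a route to some Z, a time t < T, two edges e and e′ of the graph of Z, a coordinate of the forecast, and a sign. It *accuses* e.

To evaluate the test on a sentence w, follow the route and then run the monitor of Z. The value is 0 unless all of the following hold.

- The route succeeds, and the monitor of Z has a conflict at time t with both e and e′ running.
- In the chosen coordinate, the interval announced for e′ is above the interval announced for e if the sign is +, and below it if the sign is −.
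- If the coordinate is c_b, the q_b-intervals announced for e and e′ coincide.

Suppose they hold. Let u be the word read by the monitor of Z, let a be the next letter, and let R be the number of unread letters of w. For the coordinate q_b, put

V = 1[a = b].

For the coordinate c_b, put

V = (1[a = b] − q̂)(R − h − φ̂(u)),

where q̂ is the lower end of the common q_b-interval and h is given by Lemma 10. Let [r₀, r₁) be the interval announced for e in the chosen coordinate. The value of the test is V − r₁ for the sign +, and r₀ − V for the sign −.

Call an edge *true* if it lies on the path α_Z of G.

LEMMA 11 Suppose G is a candidate and the offset is good.

(a) Every test accusing a true edge has expected value at most λ/4.

(b) If some accessible Z has γ(Z) > θ, some test has expected value at least 3λ/4.

*Proof* Consider a test in which e or e′ is true. Condition on all letters read up to the conflict, and assume that the three conditions hold. By (3), the cell announced for the true edge contains F_Z(u) = (q_b, c_b)_{b∈Σ}.

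For the coordinate q_b, Lemma 10 gives E[V] = q_b. For the coordinate c_b, it gives

E[V] = c_b + (q_b − q̂)(φ_Z(u) − φ̂(u)).

The first factor of the last term has absolute value at most τ. By Lemma 7(c), the second has absolute value at most ζ. So in both cases E[V] is within τζ = λ/4 of the chosen coordinate of F_Z(u).

If e is true, that coordinate lies in [r₀, r₁). This proves (a).

For (b), choose a route to Z all of whose handover probabilities are at least θ. It succeeds with probability at least θ^k. By (4), with probability more than θ/2, the monitor of Z has a conflict on a μ_Z-word at a prefix that is not critical.

At such a conflict, some true edge e′ is running, and some running edge e announces a different cell. If the two cells differ in a q-coordinate, choose that coordinate. Otherwise choose a c-coordinate in which they differ. There are at most Q choices of time, edges, coordinate and sign. Hence, for one test with e′ true, the three conditions hold at a noncritical prefix with probability at least θ^{k+1}/(2Q).

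Whenever the conditions of this test hold, the chosen coordinate of F_Z(u) lies beyond the interval of e in the direction of the sign. If u is not critical, it lies beyond it by at least η. The expected value of the test is therefore at least

ηθ^{k+1}/(2Q) − λ/4 = 3λ/4. □

THEOREM 12 Fix Σ and n. There is an algorithm with the following property. It is given m, ε, δ and independent sentences from an m-bounded stochastic strict deterministic grammar with at most n productions and distribution μ. With probability at least 1 − δ, it outputs a stochastic strict deterministic grammar H with at most n productions such that dist(μ, μ_H) ≤ ε.

Up to factors depending on n and σ, the algorithm uses (m/ε)^{O(n+σ)} log(2/δ) sentences. Its expected running time is (m/ε)^{O(n(n+σ)²)} times a polynomial in log(2/δ).

*Proof* It suffices to reach distance 22ε and then rescale ε.

There are at most k^k Q tests. Suppose that G is a candidate and the sentences come from G. The value of a test on w has absolute value at most 2|w| + O(kΦ). By Lemma 5(c), its second moment is at most some B = O(kM⁵ + k²Φ²). Put

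N₀ = ⌈1600 B k^k Q(E+1)/λ²⌉,  N = (E+1)N₀.

By Chebyshev's inequality, the averages of all tests over N₀ fresh sentences differ from their expectations by less than λ/4, except with probability at most 1/(100(E+1)).

The number N does not depend on D. We can therefore now choose an integer

D ≥ max{4n²m², 100n²mN/ε}

of that order of magnitude.

One *pass* draws E + 1 batches of N₀ sentences. For every frame with denominator D and every offset, it starts with the full graphs and repeats the following step.

> Average all tests over the next batch. If some average is at least λ/2, delete the edge accused by one such test. Otherwise put one of the current candidates on a list and stop. Stop also if no candidate remains.

Each step except the last deletes an edge, so the batches suffice.

Let G be the rounded target of Lemma 3. Its distribution is within ε/(100N) of μ. So, except with probability 1/100, the N sentences can be coupled with sentences from G.

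Consider the run with the frame of G and a good offset, on sentences from G. Except with probability 1/100, all averages in this run are accurate in the above sense. By Lemma 11(a), no true edge is deleted, so G remains a candidate. When the run stops, all tests have expected value less than 3λ/4. By Lemma 11(b), every accessible Z then has γ(Z) ≤ θ. By Lemma 9, the listed candidate is within 4ε of the distribution of G, and hence within 5ε of μ.

Thus one pass lists such a candidate with probability at least 0.98. Make O(log(2/δ)) independent passes, pool the lists, and apply Lemma 4 with d = 5ε. With probability at least 1 − δ, the selected grammar is within 22ε of μ. Substitute its sequence nonterminals back into the skeleton and output the result.

We have N, D, K ≤ (m/ε)^{O(n+σ)}, up to factors depending on n and σ. Evaluating a test requires the length of the sentence and simulations of monitors on at most kT letters. The stated bounds now follow from the number of frames. □

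A grammar is *simple deterministic* [9] if every right-hand side begins with a terminal and the productions of each nonterminal begin with distinct terminals. Such a grammar is strict deterministic, with each nonterminal alone in its block. With r nonterminals it has at most rσ productions.

COROLLARY 13 For a fixed alphabet and a fixed number of nonterminals, m-bounded stochastic simple deterministic grammars are learnable within distance ε from their random sentences, with strict deterministic hypotheses, in expected time polynomial in m, 1/ε and log(1/δ).

## 6. Discussion

For strict deterministic grammars, the parameter that Shinohara used to obtain inference in the limit also governs efficient learning from random sentences. His theorem applies to a larger class, works on every presentation, and identifies the language exactly. Theorem 12 does none of these three things. It supplies a polynomial bound, which the earlier theorem does not.

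The exponent should be expected to grow with n, by a variant of the construction in [8]. Let x be uniform in {0,1}^m, followed by the parity of s unknown positions, flipped with probability 1/4. Use one nonterminal with productions B → 0 | 1 to skip the irrelevant positions, and two nonterminals after each relevant position to remember the parity so far. This gives an (m+2)-bounded strict deterministic grammar with 4s + 4 productions. A grammar within distance ε of it predicts the parity with error at most 4ε, by comparing the probabilities of x0 and x1. So an exponent o(n) would learn sparse parities with noise in time m^{o(s)}, far better than the algorithm of [19]. For a fixed alphabet, our exponent is O(n³).

It also matters that we count productions. A probabilistic deterministic pushdown automaton with a constant number of transitions can push an arbitrary secret string in one move and then compute a noisy parity while popping it. A long production cannot pass a state from one of its symbols to the next, and our use of expected lengths depends on this independence.

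We have not proved the corresponding result for LR(k) grammars or unambiguous grammars with n productions. Their languages, when deterministic and endmarked, have strict deterministic grammars, but the conversion need not keep the number of productions bounded. In those classes a long production need not begin at a position recognizable from the letters already read, so Lemma 10 has no direct analogue. Whether polynomial-time learning remains possible for them is left open.
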